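\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Real}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Duality Gap Convergence of ADMM with Adaptive Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang proved that ADMM reduces the duality gap at an accelerated linear rate when one objective is smooth, the other is strongly convex, and the penalty is tuned to their curvature. We show that the tuning is unnecessary and that the tuned rate can be beaten by an arbitrarily large factor. A residual balancing rule that uses no problem constants asymptotically attains the accelerated rate of the best scalar, diagonal or full matrix penalty, with an explicit bound on the transient. With full matrices, an invertible constraint matrix and a Lipschitz Hessian for the smooth term, the asymptotic factor is at most $1/2$ regardless of conditioning. We also show that the gain of the rule must be small: with a constant gain it can diverge on strongly convex quadratics.
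\end{abstract}

\section{Introduction}

We study the linearly constrained problem
\begin{equation}
\min_{w,v}\ [\phi(w)+g(v)] \qquad \text{subject to}\quad Aw-Bv=c, \label{eq:prob}
\end{equation}
where $\phi$ and $g$ are proper closed convex functions, $A\in\Real^{p\times n}$, $B\in\Real^{p\times m}$ and $c\in\Real^p$. Let $\sigma_A$ be the smallest eigenvalue of $(AA^\top)^{1/2}$ and let $\sigma_B=\|B\|$. Our main setting is that of Tang and Zhang \cite{TZ}:
\begin{equation}
\phi \text{ is $1/\gamma$ smooth},\qquad g \text{ is $\lambda$ strongly convex},\qquad \gamma,\lambda,\sigma_A,\sigma_B>0. \label{eq:S}
\end{equation}
Their main theorem shows that the Alternating Direction Method of Multipliers (ADMM) with a fixed penalty $\rho$ has duality gap $O((1+\theta_0)^{-T})$ after $T$ iterations, where
\begin{equation}
\theta_0=\min\Big(\gamma\rho\sigma_A^2,\ \frac{\lambda}{\rho\sigma_B^2}\Big)\ \le\ \theta_1=\frac{\sigma_A}{\sigma_B}\sqrt{\lambda\gamma}. \label{eq:TZ}
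\end{equation}
This result has two limitations. The accelerated value $\theta_1$ is reached for a single $\rho$, which depends on constants that are rarely known. Moreover, $\theta_1$ can be tiny merely because the constraints, or the curvature of the objective, are badly scaled. Neither limitation can be removed while the penalty is a fixed scalar.

Algorithm~\ref{alg} instead uses a positive definite penalty matrix $R_t$ and adjusts it by comparing the primal and dual residuals. We write $\|x\|_R^2=x^\top Rx$ and assume throughout that the subproblems have solutions.

\begin{algorithm}[h]
\caption{ADMM with Residual Balancing}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $w^0$, $\alpha^0$, any $\rho>0$, and gains $1\ge\eta_1\ge\eta_2\ge\cdots>0$. Set $R_1=\rho I$.
\FOR{$t=1,2,\ldots$}
\STATE $v^t\in\arg\min_v\,[g(v)-(\alpha^{t-1})^\top Bv+\frac12\|Aw^{t-1}-Bv-c\|_{R_t}^2]$
\STATE $w^t\in\arg\min_w\,[\phi(w)+(\alpha^{t-1})^\top Aw+\frac12\|Aw-Bv^t-c\|_{R_t}^2]$
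\STATE $r^t=Aw^t-Bv^t-c$,\quad $s^t=R_tA(w^t-w^{t-1})$,\quad $\alpha^t=\alpha^{t-1}+R_tr^t$
\STATE $a^t=R_t^{1/2}r^t$,\quad $b^t=R_t^{-1/2}s^t$,\quad $E_t=\|a^t\|^2+\|b^t\|^2$; form the imbalance $X_t$
\STATE $R_{t+1}=\rho\,\big(\rho^{-1}R_t^{1/2}e^{\eta_tX_t}R_t^{1/2}\big)^{\eta_{t+1}/\eta_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The penalties lie in a space $\cS$ of symmetric matrices, chosen by the user in one of two ways.
\begin{itemize}
\item \emph{Block class.} The constraints are split into $d$ groups, and $\cS$ consists of the diagonal matrices that are constant on each group. On group $k$, the matrix $X_t$ has the value $(\|a^t_k\|^2-\|b^t_k\|^2)/E_t$. The case $d=1$ is the usual scalar penalty, and $d=p$ is a diagonal penalty.
\item \emph{Full class.} Here $\cS$ contains all symmetric matrices, $d=p$, and $X_t=(a^ta^{t\top}-b^tb^{t\top})/E_t$.
\end{itemize}
If $E_t=0$, the iterate is optimal and we set $X_t=0$. For a block class, line 7 is simply
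\[
R_{t+1}=\rho\exp\big(\eta_{t+1}(X_1+\cdots+X_t)\big).
\]

Take, for example, $\eta_t=t^{-1/2}$, so that the algorithm contains no problem constants. We show that under \eqref{eq:S} the duality gap converges with asymptotic factor at most $\exp(-2\theta/(1+2\theta))$. Here $\theta$ is the accelerated rate parameter of the best penalty in $\cS$, capped at $1/2$. For scalar penalties and small $\theta_1$, every initial $\rho$ thus yields about twice the best exponent in \eqref{eq:TZ}. For larger classes, $\theta/\theta_1$ can be arbitrarily large. Under an additional differentiability assumption on $\phi$ the factor is at most $1/2$. This gives one answer to the question in \cite{TZ} of which further assumptions lead to faster rates.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

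\section{Related Work on Fixed and Adaptive Penalties}\label{sec:related}

\subsection{Results for Fixed Penalties}

Linear convergence under \eqref{eq:S} was studied in \cite{DY,TZ}, and for the equivalent Douglas--Rachford method in \cite{Gis,RTBG}. The tight contraction factor of Ryu et al.\ \cite{RTBG} gives $1-2\theta_1+O(\theta_1^2)$ in squared distance for the optimally tuned, unrelaxed method. Relaxation and the transfer of curvature between the two functions improve the constant further \cite{Gis,BR}. All of these rates require the curvature constants to be known, and all are $1-\Theta(\theta_1)$ for small $\theta_1$. Our scalar rule matches the tuned unrelaxed rate to first order without that knowledge. Our matrix rules are not limited by $\theta_1$.

Matrix penalties were optimized by Ghadimi et al.\ \cite{GTSJ} for quadratic problems and by Giselsson and Boyd \cite{GB} for more general ones. The metric is computed in advance from known curvature matrices, by semidefinite programming in the diagonal case. Algorithm~\ref{alg} competes with every valid choice of such matrices without being given any of them.

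\subsection{Results for Adaptive Penalties}

Residual balancing is due to He, Yang and Wang \cite{HYW} and was popularized in \cite{Boyd}. The scale invariant comparison of dual and primal increments used here is closest to the rules of \cite{MW,PDLP}. Other adaptive schemes include \cite{GLY,XFG,LT}. Where these works prove convergence with a varying penalty, they require the changes to stop or to be summable. We know of no earlier proof that residual balancing attains the accelerated rate of the best penalty, even in the scalar case.

For gradient descent, learning a preconditioner that competes with the best one was studied in \cite{KPSH,GCYU}, with complexity linear in the best condition number. The idea of turning a regret bound into a convergence rate comes from \cite{JJM,GCYU}. Our observation is that residual balancing is itself an online gradient method, and that it competes with the \emph{square root} of the best condition number.

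We borrow several tools. Lemma~\ref{lem:id} is a variable penalty form of the residual monotonicity argument of He and Yuan \cite{HY}. The exponent in line 7 is the stabilization that turns online gradient steps into dual averaging \cite{Nes,FHPF}. Our potentials are built from the log-determinant divergence of \cite{Sra}, in the spirit of the quasi-Newton analysis of \cite{BN}.

\section{Main Results}\label{sec:main}

\subsection{Notations}

The dual objective is $D(\alpha)=\inf_{w,v}[\phi(w)+g(v)+\alpha^\top(Aw-Bv-c)]$. Under \eqref{eq:S}, let $A^+=A^\top(AA^\top)^{-1}$. The pair $(w^t-A^+r^t,v^t)$ is feasible, and we measure progress by
\[
\cG_t=\phi(w^t-A^+r^t)+g(v^t)-D(\alpha^t),\qquad \cE_t=\rho\|r^t\|^2+\rho^{-1}\|s^t\|^2 .
\]
For square $A$, $\cG_t$ is the unrestricted duality gap used in \cite{TZ}. The residual $\cE_t$ is measured with the initial $\rho$, so it does not depend on the current metric.

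Consider pairs $(w,\alpha)$, $(w',\alpha')$ with $-A^\top\alpha\in\partial\phi(w)$ and $-A^\top\alpha'\in\partial\phi(w')$, and subgradients $u\in\partial g(v)$, $u'\in\partial g(v')$. Put
\[
m_\phi=-(\alpha-\alpha')^\top A(w-w')\ge0,\qquad m_g=(u-u')^\top(v-v')\ge0 .
\]
For $Q\succ0$ and $0<\theta\le1/2$, we call the problem \emph{$(Q,\theta)$-regular} if (a) holds for all such data or (b) holds for all such data:
\begin{enumerate}
\item[(a)] $m_\phi\ge\theta\|\alpha-\alpha'\|_{Q^{-1}}^2$ and $m_g\ge\theta\|B(v-v')\|_Q^2$;
\item[(b)] $m_\phi\ge\theta\|\alpha-\alpha'\|_{Q^{-1}}^2+\theta\|A(w-w')\|_Q^2$.
\end{enumerate}
Let $\theta_\cS$ be the supremum of the $\theta$ for which this is true with some $Q\in\cS$.

Case (a) contains \eqref{eq:S}, which gives $m_\phi\ge\gamma\|A^\top(\alpha-\alpha')\|^2$ and $m_g\ge\lambda\|v-v'\|^2$. Indeed, for $S\succ0$ and $Q=qS^2$, condition (a) holds whenever $\theta\le\min(\gamma q\sigma_{\min}(SA)^2,\lambda/(q\|SB\|^2))$. Optimizing $q$ shows that
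\begin{equation}
\theta_\cS\ \ge\ \min\Big(\frac12,\ \sqrt{\lambda\gamma}\sup_{S\in\cS,\,S\succ0}\frac{\sigma_{\min}(SA)}{\|SB\|}\Big). \label{eq:thetaS}
\end{equation}
The choice $S=I$ gives $\theta_1$. In the full class, $S=(AA^\top)^{-1/2}$ gives $\sqrt{\lambda\gamma}/\|A^+B\|$. The value $\theta_\cS$ can be much larger still, since $Q$ may also follow the curvature of $\phi$ and $g$.

Case (b) is the situation of \cite{GB}, where one function has both properties. For instance, let $A=I$ and let $\phi$ be $\mu$ strongly convex and $L$ smooth in the norm $\|\cdot\|_S$. Then (b) holds with $Q=\sqrt{\mu L}\,S$ and $\theta=\sqrt{\mu L}/(\mu+L)$.

Our finite time bounds use the factor
\begin{equation}
\delta_T(\omega,K)=\exp\Big(-\omega\Big[T-1-\frac{2d\ln K}{\eta_T}\Big]+3\sum_{t=1}^{T-1}\eta_t\Big). \label{eq:delta}
\end{equation}
The term with $\ln K$ is the cost of finding a good penalty. The sum of the gains is the cost of changing the penalty.

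\subsection{Standard ADMM}

\begin{theorem}\label{thm:main}
Let the problem be $(Q,\theta)$-regular with $Q\in\cS$, and put
\[
\omega=\frac{2\theta}{1+2\theta},\qquad K=\max\big(\|Q\|/\rho,\ \rho\|Q^{-1}\|\big).
\]
Then Algorithm~\ref{alg} satisfies $\cE_T\le2K\cE_1\,\delta_T(\omega,K)$ for all $T\ge1$. If \eqref{eq:S} holds, then also
\[
\cG_T\le C_0\,\delta_T(\omega,K),\qquad C_0=K\cE_1/\theta_0 .
\]
\end{theorem}

The algorithm does not use $Q$ or $\theta$, so one run satisfies these bounds for all admissible pairs at once. The rate $\theta_0$ of the initial penalty survives only in the prefactor.

\begin{corollary}\label{cor:gain}
Assume \eqref{eq:S}, and keep the notation of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $\eta_t\to0$ and $t\eta_t\to\infty$, then
\[
\limsup_{T\to\infty}\ \cG_T^{1/T}\le\exp\Big(-\frac{2\theta_\cS}{1+2\theta_\cS}\Big).
\]
\item[(ii)] If $\eta_t=t^{-\nu}$ with $0<\nu<1$, then $\cG_T\le2C_0e^{-\omega T/2}$ whenever
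\[
T\ge\max\Big\{(8d\ln K)^{1/(1-\nu)},\ \Big(\frac{12}{(1-\nu)\omega}\Big)^{1/\nu}\Big\}.
\]
\item[(iii)] If $\eta_t=\min(1,N/t)$ with $N\ge\max(1,4d\ln K)$, then $\cG_T\le2C_0(12/\omega)^{3N}e^{-\omega T/4}$ for $T\ge N$.
\end{enumerate}
\end{corollary}

We have $\omega\ge\theta>\ln(1+\theta)$. Hence, when $\theta_1\le1/2$, part (i) improves on the optimally tuned rate \eqref{eq:TZ} for every class and every initial $\rho$. Parts (i) and (ii) need no information about the problem. Part (iii) needs only an upper bound on $\ln K$, and reaches a gap of $\epsilon\le C_0$ in
\[
O\big(\theta^{-1}[N\ln(1/\theta)+\ln(C_0/\epsilon)]\big)
\]
iterations. In comparison, \eqref{eq:TZ} gives order $K\theta_1^{-1}\ln(1/\epsilon)$ for a fixed scalar penalty that is wrong by a factor $K$.

\subsection{Preconditioned ADMM}

The theorem of \cite{TZ} also allows proximal terms. Let $R_t=\rho_tI$ and $G,H\succeq0$, and add
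\[
\frac{\rho_t}{2}\|v-v^{t-1}\|_G^2\quad\text{to line 3},\qquad \frac{\rho_t}{2}\|A(w-w^{t-1})\|_H^2\quad\text{to line 4}.
\]
In line 6 and in $\cE_t$, replace $r^t$ and $s^t$ by the extended residuals
\begin{equation}
\big(r^t,\ 0,\ \rho_t^{-1}H^{1/2}(s^t-s^{t-1})\big),\qquad \big(s^t,\ \rho_tG^{1/2}(v^t-v^{t-1}),\ H^{1/2}s^t\big), \label{eq:ext}
\end{equation}
where $s^0=0$ and $v^0$ is arbitrary. Following \cite{TZ}, we evaluate the dual objective in $\cG_t$ at $\tilde\alpha^t=\alpha^t+Hs^t$.

\begin{theorem}\label{thm:prec}
Assume \eqref{eq:S}. Let $h=\|H\|$, $\sigma^2=\|B^\top(I+H)B+G\|$, $q=\sqrt{\lambda/\gamma}/(\sigma\sigma_A)$, and
\[
\theta=\min\Big(\frac{\sigma_A}{\sigma}\sqrt{\lambda\gamma},\ \frac1{4(1+h)}\Big),\qquad
\omega=\frac{2\theta}{1+4(1+h)\theta},\qquad K=\max\Big(\frac q\rho,\frac\rho q\Big).
\]
Then the preconditioned method satisfies, with $d=1$ and for all $T\ge1$,
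\[
\cG_T\le\Big(\frac12+(1+h)\gamma\rho\sigma_A^2\Big)\max\Big(\frac1{\gamma\rho\sigma_A^2},\frac{\rho\sigma^2}{\lambda}\Big)\,\cE_1\,\delta_T(\omega,K).
\]
\end{theorem}

For the same proximal terms, the rate parameter in \cite[Theorem 3.1]{TZ} is at most $\sigma_A\sqrt{\lambda\gamma}/\sigma$ for every fixed $\rho$. On ill-conditioned problems we therefore again obtain about twice the tuned exponent, without tuning.

\subsection{A Rate Independent of Conditioning}

\begin{theorem}\label{thm:half}
Assume \eqref{eq:S} with $A$ square, and let $(w_*,v_*)$ solve \eqref{eq:prob}. Suppose that $\phi$ has a Lipschitz continuous Hessian near $w_*$, and that $F=A^{-\top}\nabla^2\phi(w_*)A^{-1}$ belongs to $\cS$. If $\eta_t\to0$ and $t\eta_t\to\infty$, then from every starting point Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\ \cG_T^{1/T}\le\frac12 .
\]
\end{theorem}

The condition $F\in\cS$ always holds for the full class. It holds for the diagonal class when $A$ is diagonal and $\phi$ is separable, as in regularized logistic regression with $w=Bv$. The Hessian may be singular and is never evaluated. The function $g$ may be nonsmooth or contain constraints, and no nondegeneracy condition is imposed on it.

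\subsection{Lower Bounds}

\subsubsection*{The exponent}

Let $0<\theta\le1/2$, $A=I_2$, $B=(1,0)^\top$, $c=0$, $\phi(w)=w_2^2/(2\theta)$ and $g(v)=\theta v^2/2$, so that $\theta_1=\theta$. Run the scalar rule from $\rho=1$, $w^0=(\sqrt{1-\theta^2},\theta)$ and $\alpha^0=(0,-1)$. The first iteration divides $(w,\alpha)$ by $1+\theta$ and has $\|r^1\|=\|s^1\|=\theta/(1+\theta)$. By induction $X_t=0$ and $R_t=I$ for all $t$, and $\cG_t$ is a positive multiple of $(1+\theta)^{-2t}$. Thus the exponent $\omega=2\theta+O(\theta^2)$ is exact to first order for the scalar rule.

\subsubsection*{Constant gains}

With $d=1$ and $\eta_t\equiv\eta$, the rule becomes $\rho_{t+1}=\rho_te^{\eta X_t}$, a smooth version of classical residual balancing. By Theorem~\ref{thm:main}, it converges linearly when $\eta<\theta/3$. This threshold has the correct order.

\begin{theorem}\label{thm:div}
There is an absolute constant $C$ with the following property. Whenever $0<C\theta\le\eta\le1/C$, there is a problem with $A=B=I_2$, $c=0$ and strongly convex quadratic $\phi$ and $g$, satisfying \eqref{eq:S} with $\lambda=\gamma=\theta$, on which the scalar rule with constant gain $\eta$ has unbounded iterates for some starting point and some $\rho\in[1/e,e]$.
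\end{theorem}

Choosing a very small constant gain is therefore not safe when $\theta$ is unknown. The sum of the gains in \eqref{eq:delta} cannot be dropped.

\section{Numerical Illustration}\label{sec:num}

We evaluate the bounds on a rescaled form of the lower bound example of \cite{TZ}. The figures come from closed formulas, not from simulation. Let
\[
\phi=g=\tfrac12\|\cdot\|^2,\qquad A=B=\diag(K^{-1/2},K^{1/2}),\qquad c=0,\qquad K=10^6,
\]
and start from $w^0=(1,1)$ and $\alpha^0=-A^{-1}w^0$. Here $\theta_1=10^{-6}$ and $\cG_t=\|v^t\|^2+\|w^t\|^2$.

With a fixed scalar penalty $\rho$, each iteration multiplies $w_i$ by $(1+\rho_i^2)/(1+\rho_i)^2$, where $\rho_i=\rho A_{ii}^2$. One of the two factors is at least $1-2/K$. Hence $\cG_{4900}\ge0.98$ for \emph{every} fixed $\rho$.

Now use the diagonal class with $\rho=1$ and $\eta_t=t^{-1/2}$. The problem is $(A^{-2},1/2)$-regular, $\theta_0=1/K$ and $\cE_1\le8/K$. Theorem~\ref{thm:main} gives
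\[
\cG_T\le8\cdot10^6\exp\big(-(T-1)/2+33.7\sqrt T\big),
\]
so $\cG_{4900}<10^{-32}$. Asymptotically, a fixed scalar penalty needs more than $5\cdot10^5$ iterations per decimal digit of the gap. By Theorem~\ref{thm:half}, the adaptive method needs at most $3.33$.

\section{Conclusion}\label{sec:concl}

Under the hypotheses of Tang and Zhang, ADMM can find a good penalty from its own residuals. Balancing with a slowly vanishing gain attains the accelerated rate of the best penalty in the chosen class. For a sufficiently smooth $\phi$ and a rich enough class, the asymptotic rate does not depend on conditioning at all.

Our bounds count iterations, and a changing matrix penalty can make the subproblems more expensive. The transient grows with $d$, and we do not know whether this is necessary. We have not treated the variant of ADMM that linearizes $\phi$.

\begin{thebibliography}{99}\small
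\bibitem{PDLP} D. Applegate, M. D\'iaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{NeurIPS}, 2021.
\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3, 2011.
\bibitem{BR} L. Brice\~no-Arias and F. Rold\'an. Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting. arXiv:2601.12190, 2026.
\bibitem{BN} R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26, 1989.
\bibitem{DY} D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.}, 42, 2017.
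\bibitem{FHPF} H. Fang, N. Harvey, V. Portella and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{GCYU} W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. \emph{COLT}, 2025.
\bibitem{GTSJ} E. Ghadimi, A. Teixeira, I. Shames and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. \emph{IEEE Trans. Automat. Control}, 60, 2015.
\bibitem{Gis} P. Giselsson. Tight global linear convergence rate bounds for Douglas--Rachford splitting. \emph{J. Fixed Point Theory Appl.}, 19, 2017.
\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{GLY} T. Goldstein, M. Li and X. Yuan. Adaptive primal-dual splitting methods for statistical learning and image processing. \emph{NeurIPS}, 2015.
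\bibitem{HYW} B. He, H. Yang and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. \emph{J. Optim. Theory Appl.}, 106, 2000.
\bibitem{HY} B. He and X. Yuan. On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. \emph{Numer. Math.}, 130, 2015.
\bibitem{JJM} R. Jiang, Q. Jin and A. Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. \emph{COLT}, 2023.
\bibitem{Kul} W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104, 1997.
\bibitem{LT} D. Lorenz and Q. Tran-Dinh. Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. \emph{Comput. Optim. Appl.}, 74, 2019.
\bibitem{MW} M. McCann and B. Wohlberg. Robust and simple ADMM penalty parameter selection. \emph{IEEE Open J. Signal Process.}, 5, 2024.
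\bibitem{Nes} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120, 2009.
\bibitem{OV} D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. \emph{Math. Program.}, 179, 2020.
\bibitem{RTBG} E. Ryu, A. Taylor, C. Bergeling and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{Sra} S. Sra. Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.}, 144, 2016.
\bibitem{TZ} D. Tang and T. Zhang. On the duality gap convergence of ADMM methods. arXiv:1508.03702, 2015.
\bibitem{XFG} Z. Xu, M. Figueiredo and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. \emph{AISTATS}, 2017.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

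Multiply $A,B,c$ by $\sqrt\rho$, divide the multipliers by $\sqrt\rho$, and divide $R_t$ and $Q$ by $\rho$. This leaves the primal iterates and $a^t,b^t,\cE_t,\cG_t,K,\theta_0$ unchanged. We may therefore take $\rho=1$ in Appendices~\ref{app:main}--\ref{app:half}.

For a block class, traces and determinants refer to the $d\times d$ diagonal matrix of group values. With this convention, in both classes the absolute values of the eigenvalues of $X_t$ sum to at most one. Thus $\|X_t\|\le1$ and $\tr X_t^2\le1$. Also,
\begin{equation}
\tr(ZX_t)=\big(a^{t\top}Za^t-b^{t\top}Zb^t\big)/E_t\qquad(Z\in\cS). \label{eq:pair}
\end{equation}
The optimality conditions of lines 3 and 4 are
\begin{equation}
B^\top(\alpha^t-s^t)\in\partial g(v^t),\qquad -A^\top\alpha^t\in\partial\phi(w^t)\qquad(t\ge1). \label{eq:opt}
\end{equation}

\begin{lemma}\label{lem:id}
Let $t\ge1$ and $z=B(v^{t+1}-v^t)$. Form $m_\phi$ and $m_g$ from \eqref{eq:opt} at times $t+1$ and $t$. Then $m_\phi=-(a^{t+1})^\top b^{t+1}$ and
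\begin{equation}
E_{t+1}+2m_\phi+2m_g=\|r^t\|_{R_{t+1}}^2+2z^\top s^t-\|z\|_{R_{t+1}}^2 . \label{eq:id}
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R_{t+1}$. We have $\alpha^{t+1}-\alpha^t=Rr^{t+1}$ and $A(w^{t+1}-w^t)=R^{-1}s^{t+1}$. This gives the formula for $m_\phi$ and the relation $r^{t+1}-R^{-1}s^{t+1}=r^t-z$. Hence $E_{t+1}+2m_\phi=\|r^t-z\|_R^2$. Moreover,
\begin{equation}
(\alpha^{t+1}-s^{t+1})-(\alpha^t-s^t)=R(r^t-z)+s^t, \label{eq:du}
\end{equation}
so $m_g=z^\top(R(r^t-z)+s^t)$. Adding $2m_g$ proves \eqref{eq:id}.
\end{proof}

In particular, $E_t=0$ implies $E_{t+1}=0$. When bounding $\cE_T$ we may thus assume that $E_t>0$ for $t\le T$.

\begin{lemma}\label{lem:move}
Let $\kappa_t=\eta_t+t(\eta_t-\eta_{t+1})$. Then
\[
\|\ln R_t\|\le(t-1)\eta_t,\qquad e^{-\kappa_t}R_t\preceq R_{t+1}\preceq e^{\kappa_t}R_t .
\]
If numbers $L_t,U_t$ satisfy
\begin{equation}
L_t\ge E_t,\qquad L_{t+1}\le e^{\kappa_t}U_t \label{eq:LU}
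\end{equation}
for $t\ge t_0$, then for $T\ge t_0$,
\begin{equation}
\ln\cE_T\le\ln L_{t_0}+2\sum_{t=1}^{T-1}\eta_t-\sum_{t=t_0}^{T-1}\ln\frac{L_t}{U_t}. \label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat R_t=R_t^{1/2}e^{\eta_tX_t}R_t^{1/2}$, so that $e^{-\eta_t}R_t\preceq\hat R_t\preceq e^{\eta_t}R_t$. If $\|\ln R_t\|\le(t-1)\eta_t$, as holds for $t=1$, then $\|\ln\hat R_t\|\le t\eta_t$. Since $\ln R_{t+1}=(\eta_{t+1}/\eta_t)\ln\hat R_t$, we obtain $\|\ln R_{t+1}\|\le t\eta_{t+1}$. The matrices $R_{t+1}$ and $\hat R_t$ commute, and their logarithms differ by at most $t(\eta_t-\eta_{t+1})$ in norm. This proves both matrix bounds.

For \eqref{eq:chain}, start from $\cE_T\le e^{(T-1)\eta_T}L_T$, iterate \eqref{eq:LU}, and use $\sum_{t<T}\kappa_t+(T-1)\eta_T=2\sum_{t<T}\eta_t$.
\end{proof}

The next lemma is the regret bound for the penalty update.

\begin{lemma}\label{lem:regret}
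Let $\Psi(R)=\sum_j\beta_j\ln\det(R+P_j)-2\ln\det R$, where the sum is finite, $\beta_j\ge0$, and $P_j\in\cS$ is positive semidefinite. Put
\[
W_{j,t}=R_t^{1/2}(R_t+P_j)^{-1}R_t^{1/2},\qquad Z_t=\sum_j\beta_jW_{j,t}-2I .
\]
Then
\[
\sum_{t=1}^{T-1}\tr(Z_tX_t)\ge\frac{\Psi(R_T)-\Psi(I)}{\eta_T}-\Big(\sum_j\beta_j\Big)\sum_{t=1}^{T-1}\eta_t .
\]
\end{lemma}

\begin{proof}
We have $0\preceq W_{j,t}\preceq I$ and $e^{\eta_tX_t}-I\preceq\eta_tX_t+\eta_t^2X_t^2$. By concavity of $\ln\det$,
\[
\ln\det(\hat R_t+P_j)-\ln\det(R_t+P_j)\le\tr\big(W_{j,t}(e^{\eta_tX_t}-I)\big)\le\eta_t\tr(W_{j,t}X_t)+\eta_t^2 .
\]
Also $\ln\det\hat R_t=\ln\det R_t+\eta_t\tr X_t$. Therefore
\[
\Psi(\hat R_t)\le\Psi(R_t)+\eta_t\tr(Z_tX_t)+\eta_t^2\sum_j\beta_j .
\]

Next, choose an orthonormal basis in which $\hat R_t=\diag(e^{\ell_1},\ldots,e^{\ell_d})$. Expanding in principal minors gives
\[
\det(\hat R_t^{\,u}+P_j)=\sum_{J\subseteq\{1,\ldots,d\}}\det\big((P_j)_{JJ}\big)\exp\Big(u\sum_{k\notin J}\ell_k\Big).
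\]
The coefficients are nonnegative, so this function of $u$ is log-convex. Hence $u\mapsto\Psi(\hat R_t^{\,u})$ is convex. Taking $u=\eta_{t+1}/\eta_t\in(0,1]$ yields
\[
\frac{\Psi(R_{t+1})-\Psi(I)}{\eta_{t+1}}\le\frac{\Psi(\hat R_t)-\Psi(I)}{\eta_t}
\le\frac{\Psi(R_t)-\Psi(I)}{\eta_t}+\tr(Z_tX_t)+\eta_t\sum_j\beta_j .
\]
Sum over $t$ and use $R_1=I$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $Q\in\cS$ be positive definite, $K=\max(\|Q\|,\|Q^{-1}\|)$ and $M_t=R_t^{1/2}Q^{-1}R_t^{1/2}$. Let $\chi,\tau\in(0,1]$ and $\psi(x)=\tau x/(1+\tau x)$. Suppose that for $t\ge1$ we have \eqref{eq:LU} and
\begin{equation}
E_t\ln\frac{L_t}{U_t}\ge\chi\big[a^{t\top}\psi(M_t)a^t+b^{t\top}\psi(M_t^{-1})b^t\big]. \label{eq:gain}
\end{equation}
Then $\cE_T\le L_1\delta_T(\omega,K)$ with $\omega=\chi\tau/(1+\tau)$.
\end{lemma}

\begin{proof}
Let $k=\tau/(1+\tau)^2$. For $x>0$,
\[
\psi(x)-\psi(1)-2k\,\frac{x-1}{x+1}=\frac{k(1-\tau)(x-1)^2}{(1+\tau x)(x+1)}\ge0 .
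\]
With $Z_t=2(M_t-I)(M_t+I)^{-1}$, it follows that $\psi(M_t^{\pm1})\succeq\psi(1)I\pm kZ_t$. Then \eqref{eq:gain} and \eqref{eq:pair} give
\[
\ln(L_t/U_t)\ge\omega+\chi k\tr(Z_tX_t).
\]
This $Z_t$ is the matrix of Lemma~\ref{lem:regret} for $\Psi(R)=4\ln\det(R+Q)-2\ln\det R$. If $x_1,\ldots,x_d$ are the eigenvalues of $Q^{-1}R$, then
\[
\Psi(R)-\Psi(Q)=4\sum_i\ln\cosh\big(\tfrac12\ln x_i\big)\in\Big[0,\ 2\sum_i|\ln x_i|\Big].
\]
Hence $\Psi(R_T)-\Psi(I)\ge-2d\ln K$. Lemma~\ref{lem:regret} and $\chi k\le\min(\omega,1/4)$ now give
\[
\sum_{t=1}^{T-1}\ln\frac{L_t}{U_t}\ge\omega(T-1)-\omega\,\frac{2d\ln K}{\eta_T}-\sum_{t=1}^{T-1}\e\eta_t .
\]
Substitute this into \eqref{eq:chain} with $t_0=1$.
\end{proof}

We now verify the hypotheses of Lemma~\ref{lem:master} with $\chi=1$ and $\tau=2\theta$. We drop the index $t$ from $a^t$, $b^t$ and $M_t$. Note that
\[
\|\alpha^t-\alpha^{t-1}\|_{Q^{-1}}^2=a^\top Ma,\qquad \|A(w^t-w^{t-1})\|_Q^2=b^\top M^{-1}b .
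\]

In case (a), define
\[
L_t=E_t+\tau a^\top Ma,\qquad U_t=\|r^t\|_{R_t}^2+\|s^t\|_{(R_t+\tau Q)^{-1}}^2=E_t-b^\top\psi(M^{-1})b .
\]
Insert (a) into \eqref{eq:id}, maximize over $z$, and apply Lemma~\ref{lem:move}. The result is
\[
L_{t+1}\le\|r^t\|_{R_{t+1}}^2+\|s^t\|_{(R_{t+1}+\tau Q)^{-1}}^2\le e^{\kappa_t}U_t .
\]
Since $\|a\|^2\le E_t$, Jensen's inequality in an eigenbasis of $M$, followed by $\ln(1+x)\ge x/(1+x)$, gives
\[
E_t\ln(L_t/E_t)\ge a^\top\ln(I+\tau M)a\ge a^\top\psi(M)a .
\]
Also $E_t\ln(E_t/U_t)\ge E_t-U_t=b^\top\psi(M^{-1})b$. The sum of these two inequalities is \eqref{eq:gain}.

In case (b), define $L_t=E_t+\tau a^\top Ma+\tau b^\top M^{-1}b$ and $U_t=E_t$. Then \eqref{eq:LU} follows in the same way, using $m_g\ge0$. The Jensen argument, applied to the vector $(a,b)$ and the matrix $\diag(M,M^{-1})$, gives \eqref{eq:gain}.

In both cases $L_1\le(1+\tau K)\cE_1\le2K\cE_1$, which proves the residual bound.

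Finally, assume \eqref{eq:S}. By \eqref{eq:opt}, smoothness of $\phi$ and strong convexity of $g$,
\begin{align*}
\phi(w^t-A^+r^t)&\le\phi(w^t)+\alpha^{t\top}r^t+\frac{\|A^+r^t\|^2}{2\gamma},\\
D(\alpha^t)&\ge\phi(w^t)+g(v^t)+\alpha^{t\top}r^t+\min_y\Big[\frac\lambda2\|y\|^2-y^\top B^\top s^t\Big].
\end{align*}
Therefore
\begin{equation}
\cG_t\le\frac{\|r^t\|^2}{2\gamma\sigma_A^2}+\frac{\|B^\top s^t\|^2}{2\lambda}\le\frac{\cE_t}{2\theta_0}, \label{eq:gap}
\end{equation}
which completes the proof. \qed

\section{Proof of Corollary~\ref{cor:gain}}

In (i), both $1/\eta_T$ and $\sum_{t<T}\eta_t$ are $o(T)$. Thus $\delta_T^{1/T}\to e^{-\omega}$ for each admissible pair $(Q,\theta)$, and we let $\theta$ tend to $\theta_\cS$.

In (ii), $\sum_{t<T}\eta_t\le T^{1-\nu}/(1-\nu)$. The conditions on $T$ make each of the two cost terms in \eqref{eq:delta} at most $\omega T/4$. It remains to note that $e^\omega<2$.

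In (iii), $2d\ln K/\eta_T\le T/2$. Using $\ln(ex)\le x$ with $x=\omega T/(12N)$, we also have
\[
3\sum_{t<T}\eta_t\le3N\ln(eT/N)\le\omega T/4+3N\ln(12/\omega).
\]
Substitution into \eqref{eq:delta} gives the claim. \qed

\section{Proof of Theorem~\ref{thm:prec}}

We use a lifting of the type in \cite{OV}. Append a free variable $w'$ to $w$ and a free variable $v'$ to $v$, and impose three groups of constraints:
\[
Aw-Bv=c,\qquad w'-G^{1/2}v=0,\qquad H^{1/2}Aw-v'=0 .
\]
Subscripts $1,2,3$ refer to these groups. Run Algorithm~\ref{alg} on the lifted problem with a single scalar penalty, starting from $w'=G^{1/2}v^0$ and $\alpha_2^0=\alpha_3^0=0$. Minimizing over the free variables shows by induction that
\[
w'^{\,t}=G^{1/2}v^t,\qquad \alpha_2^t=0,\qquad v'^{\,t}=H^{1/2}Aw^{t-1}+\alpha_3^{t-1}/\rho_t,\qquad \alpha_3^t=s_3^t=H^{1/2}s_1^t .
\]
Consequently $(w^t,v^t,\alpha_1^t)$ are the iterates of the preconditioned method, and the lifted residuals are \eqref{eq:ext}. In this proof $r,s,a,b$ denote the lifted quantities. Lemmas~\ref{lem:id}--\ref{lem:master} use only convexity and therefore apply.

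Let $V$ be the matrix with block rows $B$, $G^{1/2}$ and $H^{1/2}B$, so that $\|V\|=\sigma$. Define
\[
k(x)=\Big(\frac{x\sigma^2}{2\lambda}+1+h\Big)^{-1},\qquad \beta_t=\gamma\sigma_A^2\rho_t,\qquad \tilde a^t=a_1^t+H^{1/2}a_3^t,
\]
and
\[
L_t=E_t+2\beta_t\|\tilde a^t\|^2,\qquad U_t=\|a_1^t\|^2+(1-k(\rho_t))\|b^t\|^2 .
\]

\emph{Verification of \eqref{eq:LU}.} Put $x=\rho_{t+1}$ and $y=V(v^{t+1}-v^t)$. The right side of \eqref{eq:id} equals
\[
x\|r^t\|^2+\|s^t\|^2/x-x\|z-s^t/x\|^2 .
\]
The third block of \eqref{eq:du} vanishes, so $z_3-s_3^t/x=r_3^t$. The first two blocks of $z$ and $y$ agree, and the third block of $y-s^t/x$ is $H^{1/2}$ times the first. Hence
\[
\|z-s^t/x\|^2\ge\|r_3^t\|^2+\|y-s^t/x\|^2/(1+h).
\]
By \eqref{eq:S}, $m_\phi\ge\beta_{t+1}\|\tilde a^{t+1}\|^2$ and $m_g\ge\lambda\|y\|^2/\sigma^2$. Optimizing over $y$ gives
\[
L_{t+1}\le x\|r_1^t\|^2+\frac{1-k(x)}{x}\|s^t\|^2 .
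\]
With $u=x\sigma^2/(2\lambda)$, the derivative of $\ln[(1-k(x))/x]$ with respect to $\ln x$ is
\[
\frac{u}{u+h}-\frac{u}{u+1+h}-1\in[-1,0].
\]
Since $|\ln(x/\rho_t)|\le\kappa_t$, we obtain $L_{t+1}\le e^{\kappa_t}U_t$.

\emph{Verification of \eqref{eq:gain}.} Let $k_0=(1/(2\beta_t)+1+h)^{-1}$. Since $\|\tilde a^t\|^2\le(1+h)E_t$, we have $E_t\ln(L_t/E_t)\ge k_0\|\tilde a^t\|^2$. Also
\[
E_t\ln(E_t/U_t)\ge\|a_3^t\|^2+k(\rho_t)\|b^t\|^2 .
\]
The bound $\|a_1^t\|\le\|\tilde a^t\|+\sqrt h\|a_3^t\|$, the fact that $a_2^t=0$, and the Cauchy--Schwarz inequality give
\[
\|a^t\|^2\le(k_0^{-1}+h+1)\big(k_0\|\tilde a^t\|^2+\|a_3^t\|^2\big).
\]
With $M=\rho_t/q$ we have $\beta_t\ge\theta M$ and $\lambda/(\rho_t\sigma^2)\ge\theta/M$. Therefore
\[
E_t\ln\frac{L_t}{U_t}\ge\frac{\|a^t\|^2}{1/(2\theta M)+2(1+h)}+\frac{\|b^t\|^2}{M/(2\theta)+2(1+h)} .
\]
This is \eqref{eq:gain} with $Q=qI$, $\chi=1/(2(1+h))$ and $\tau=4(1+h)\theta\le1$.

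Lemma~\ref{lem:master} now gives $\cE_T\le(1+2(1+h)\beta_1)\cE_1\delta_T(\omega,K)$. In the original variables, \eqref{eq:opt} reads $\nabla\phi(w^t)=-A^\top\tilde\alpha^t$ and $B^\top\tilde\alpha^t-V^\top s^t\in\partial g(v^t)$. The argument for \eqref{eq:gap} therefore yields
\[
\cG_t\le\frac{\|r_1^t\|^2}{2\gamma\sigma_A^2}+\frac{\sigma^2\|s^t\|^2}{2\lambda},
\]
and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

We may assume that $E_t>0$ for all $t$. By Theorem~\ref{thm:main} and \eqref{eq:thetaS}, both $\cE_t$ and $\cG_t$ tend to zero geometrically. Since $\frac\lambda2\|v^t-v_*\|^2\le\cG_t$ and $w^t=A^{-1}(Bv^t+c+r^t)$, so does $\|w^t-w_*\|$.

For large $t$, let $F_t\succeq0$ be the average of $A^{-\top}\nabla^2\phi\,A^{-1}$ over the segment from $w^{t-1}$ to $w^t$. Then $\|F_t-F\|$ tends to zero geometrically, while $\|R_t^{-1}\|\le e^{t\eta_t}=e^{o(t)}$. Hence the matrix $Y_t=R_t^{-1/2}F_tR_t^{-1/2}$ satisfies
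\begin{equation}
\|Y_t-R_t^{-1/2}FR_t^{-1/2}\|\to0 . \label{eq:Y}
\end{equation}
By \eqref{eq:opt}, $\alpha^t-\alpha^{t-1}=-F_tA(w^t-w^{t-1})$, which says that $a^t=-Y_tb^t$.

Let $\mu=2\lambda/\sigma_B^2$, and define
\[
L_t=E_t-2a^{t\top}b^t=(1+x_t)E_t,\qquad U_t=\|r^t\|_{R_t}^2+\|s^t\|_{(R_t+\mu I)^{-1}}^2=(1-y_t)E_t .
\]
For $t\ge2$ we have $x_t\in[0,1]$ and $y_t\in[0,1)$. Identity \eqref{eq:id}, with $2m_g\ge\mu\|z\|^2$, gives \eqref{eq:LU} for $t\ge2$. Moreover,
\begin{equation}
\ln(L_t/U_t)=\ln(1+x_t)-\ln(1-y_t)\ge(x_t+y_t)\ln2 . \label{eq:ln2}
\end{equation}

We apply Lemma~\ref{lem:regret} with $P_1=F$, $P_2=\mu I$ and
\[
\Psi(R)=2\ln\det(R+F)+\ln\det(R+\mu I)-2\ln\det R\ \ge\ d\ln\mu .
\]
As $\Psi$ is bounded below, the lemma gives $\sum_{t<T}\tr(Z_tX_t)\ge-o(T)$, where
\[
Z_t=(2W_{1,t}-I)-(I-W_{2,t}).
\]
By \eqref{eq:Y} and the resolvent identity, $2W_{1,t}-I=N_t+o(1)$ with $N_t=(I-Y_t)(I+Y_t)^{-1}$. Using $a^t=-Y_tb^t$, we compute
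\[
a^{t\top}N_ta^t-b^{t\top}N_tb^t=-\|(I-Y_t)b^t\|^2=-\|a^t+b^t\|^2=-(1-x_t)E_t .
\]
Also $I-W_{2,t}\succeq0$ and $b^{t\top}(I-W_{2,t})b^t=y_tE_t$. Thus \eqref{eq:pair} gives
\[
\tr(Z_tX_t)\le x_t+y_t-1+o(1).
\]
It follows that $\sum_{t=2}^{T-1}(x_t+y_t)\ge T-o(T)$. Now \eqref{eq:ln2} and \eqref{eq:chain} give $\ln\cE_T\le-T\ln2+o(T)$, and \eqref{eq:gap} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:div}}

Let $\Omega_\beta$ be the rotation of $\Real^2$ by the angle $\beta$, and let $J=\Omega_{\pi/2}$. Take
\[
\phi(w)=\tfrac12w^\top Fw,\qquad g(v)=\tfrac12v^\top\Lambda v,\qquad F=\diag(\theta,1/\theta),\qquad \Lambda=\Omega_\beta F\Omega_\beta^\top,
\]
with $\beta\in[\eta,3\eta]$ to be chosen. Starting from $\alpha^0=-Fw^0$, we have $\alpha^t=-Fw^t$ for all $t$. The state is thus a pair $(w,\rho)$, where $\rho$ now denotes the current penalty. One iteration maps it to $(w^+,\rho e^{\eta X})$, where
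\begin{equation}
(F+\rho I)w^+=\rho(\Lambda+\rho I)^{-1}(\rho I-F)w+Fw . \label{eq:quad}
\end{equation}
Equivalently, $w^+=N_\rho w$ with $N_\rho=(F+\rho I)^{-1}(\Lambda+\rho I)^{-1}(\rho^2I+\Lambda F)$.

\emph{Symmetry.} From $FJ=JF^{-1}$ and $\Lambda J=J\Lambda^{-1}$ we obtain $N_{1/\rho}JF=JFN_\rho$. The map $\Sigma(w,\rho)=(JFw,1/\rho)$ exchanges $\|a\|=\rho^{-1/2}\|F(w^+-w)\|$ and $\|b\|=\rho^{1/2}\|w^+-w\|$, so it changes the sign of $X$. Hence the iteration commutes with $\Sigma$. It also commutes with multiplication of $w$ by a nonzero scalar, and $\Sigma^2(w,\rho)=(-w,\rho)$. In the complex coordinate
\[
\zeta=\sqrt\rho\,w_1+i\,\frac{w_2}{\theta\sqrt\rho},
\]
the symmetry is $(\zeta,\rho)\mapsto(i\zeta,1/\rho)$.

\emph{One iteration.} Suppose that $|\ln\rho|\le2$. All implied constants below are absolute, and $\eta$ and $\theta/\eta$ are as small as we wish. Let $\zeta^+$ be the coordinate of $w^+$ computed with the old penalty. We have $\rho(\Lambda+\rho I)^{-1}=uu^\top+O(\theta)$, where $u=(\cos\beta,\sin\beta)^\top$. Writing $\zeta=\zeta_1+i\zeta_2$, equation \eqref{eq:quad} gives
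\[
\zeta^+=e^{i\beta}(\zeta_1\cos\beta-\zeta_2\sin\beta)+i\zeta_2+O(\theta)|\zeta|=e^{i\beta}\cos\beta\;\zeta\,(1+O(\theta)).
\]
Thus $\Delta=\zeta^+-\zeta=i\tan\beta\;\zeta^+(1+O(\theta/\eta))$. Up to errors $O(\theta^2)|\Delta|^2$, we have $\|a\|^2=(\operatorname{Im}\Delta)^2$ and $\|b\|^2=(\operatorname{Re}\Delta)^2$. With $\xi=\arg\zeta^+$, it follows that
\[
X=\cos2\xi+O(\theta/\eta).
\]
The penalty update multiplies the real and imaginary parts of $\zeta^+$ by $e^{\eta X/2}$ and $e^{-\eta X/2}$. This changes the argument by at most $\eta/2$. It multiplies the squared modulus by
\[
e^{\eta X}\cos^2\xi+e^{-\eta X}\sin^2\xi\ge e^{\eta X\cos2\xi}.
\]
Altogether, one iteration advances $\arg\zeta$ by an angle in $[\beta-0.6\eta,\beta+0.6\eta]$. It increases $\ln|\zeta|^2$ by at least $\eta\cos^22\xi-O(\theta+\eta^2)$.

\emph{Growth.} Let $k=\lceil\pi/(4\eta)\rceil$, so that $k\eta\le1$. Run $k$ iterations from $\zeta=1$ and $\rho=e^\ell$, where $\ell\in[-1,1]$. Then $|\ln\rho|\le2$ throughout. Let $(\zeta',e^{\ell'})$ be the final state and $\Theta$ the total angle advanced. During the first $\lfloor1/(10\eta)\rfloor$ iterations, $0\le\xi\le0.36<\pi/8$, so $\cos^22\xi\ge1/2$. Hence, for all $\beta$ and $\ell$,
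\[
\ln|\zeta'|^2\ge\frac1{20}-O(\eta+\theta/\eta)>0 .
\]

\emph{Closing the orbit.} The functions $\Theta-\pi/2$ and $\ell'+\ell$ are continuous on the rectangle $(\beta,\ell)\in[\eta,3\eta]\times[-1,1]$. At $\beta=\eta$ we have $\Theta\le1.6k\eta<\pi/2$, and at $\beta=3\eta$ we have $\Theta\ge2.4k\eta>\pi/2$. Since $|\ell'-\ell|\le1$, the sum $\ell'+\ell$ is negative at $\ell=-1$ and positive at $\ell=1$.

The Poincar\'e--Miranda theorem \cite{Kul} states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair. At such a zero,
\[
(\zeta',e^{\ell'})=(i|\zeta'|,e^{-\ell}).
\]
So $k$ iterations act on the initial state as $\Sigma$, followed by multiplication of $w$ by $|\zeta'|>1$. By the symmetries, $w^{2kj}=(-|\zeta'|^2)^jw^0$ for all $j\ge0$, and the iterates are unbounded. \qed

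\end{document}
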